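\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hF}{{}_1F_1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\mb}{\mathbf}
\newcommand{\ub}{\mb{b}}\newcommand{\ud}{\mb{d}}
\newcommand{\uu}{\mb{u}}\newcommand{\uv}{\mb{v}}
\newcommand{\uA}{\mb{A}}\newcommand{\uD}{\mb{D}}\newcommand{\uE}{\mb{E}}
\newcommand{\uG}{\mb{G}}\newcommand{\uH}{\mb{H}}\newcommand{\uI}{\mb{I}}
\newcommand{\uJ}{\mb{J}}\newcommand{\uL}{\mb{L}}\newcommand{\uM}{\mb{M}}
\newcommand{\uO}{\mb{O}}\newcommand{\uR}{\mb{R}}\newcommand{\uS}{\mb{S}}
\newcommand{\uT}{\mb{T}}\newcommand{\uU}{\mb{U}}\newcommand{\uV}{\mb{V}}
\newcommand{\uW}{\mb{W}}\newcommand{\uX}{\mb{X}}\newcommand{\uY}{\mb{Y}}
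\newcommand{\uZ}{\mb{Z}}\newcommand{\mzero}{\mb{0}}
\newcommand{\uTh}{\bm{\Theta}}\newcommand{\uth}{\bm{\theta}}
\newcommand{\uSi}{\bm{\Sigma}}\newcommand{\uOm}{\bm{\Omega}}
\newcommand{\uom}{\bm{\omega}}\newcommand{\ula}{\bm{\lambda}}
\newcommand{\uXi}{\bm{\Xi}}
\newcommand{\Lb}{\bar{\Lambda}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}
\title{Most Powerful Invariant Tests for the Noncentrality of a Wishart
Matrix Can Be Inadmissible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider multivariate analysis of variance with $p\ge3$ variables, $r\ge2$
hypothesis degrees of freedom, $n\ge p$ error degrees of freedom, and level
$\alpha>rp/(n+r)$. We show that the most powerful invariant test against any
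sufficiently large multiple of a given noncentrality matrix of rank at least
two is inadmissible: a test of the same size has strictly greater power at
every alternative. For rank one, the test is always admissible. Hence,
admissibility among invariant tests does not imply admissibility. The proof
uses the successive Schur complements in a noncentral Wishart matrix.
\end{abstract}

\begin{keyword}
Admissibility; Bartlett decomposition; MANOVA; Schur complement.
\end{keyword}
\end{frontmatter}

\section{Introduction}

\subsection{Motivating the study of invariant tests through Schur complements}

In the canonical form of multivariate analysis of variance (MANOVA), one
observes a Gaussian matrix $\uY\in\mathbb{R}^{r\times p}$ with mean $\uM$ and
independent rows of unknown nonsingular covariance $\uSi$, together with an
independent matrix $\uS\sim\cW_p(n,\uSi)$, where $n\ge p$. The null hypothesis
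is $\uM=\mzero$. Equivalently, it states that the noncentrality matrix of
\[
\uW=\uS+\uY'\uY\sim\cW_p(N,\uSi,\uOm),\qquad N=n+r,\quad
\uOm=\uSi^{-1}\uM'\uM,
\]
vanishes. Let $s=\min(p,r)$. A test is \emph{invariant} if it depends only on
the vector $\ub$ of the $s$ largest eigenvalues of $\uW^{-1}\uY'\uY$. Its
power then depends only on the vector $\uom$ of the $s$ largest eigenvalues of
$\uOm$. For each $\uom_0\ne\mzero$ and each level $\alpha\in(0,1)$, the
Neyman--Pearson lemma gives an essentially unique most powerful invariant test
$\phi_{\uom_0}$. These tests define the invariant power envelope, the usual
benchmark for MANOVA procedures; see \cite{JO} for the rank-1 case.

The restriction to invariant tests is customary, and it is natural to ask
whether a test that is optimal under this restriction is at least admissible
without it. For $r=1$ the answer is yes, by Stein's theorem on Hotelling's
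$T^2$ test \cite{Stein56}. For general $r$, the tests of Wilks,
Lawley--Hotelling, Pillai, and Roy are admissible \cite{KS}, \cite{Sch67b},
\cite{AT}. Marden \cite{Marden} characterized the tests that are admissible
\emph{among invariant tests}. Every $\phi_{\uom_0}$ is such a test, by its
uniqueness.

On the other hand, the general linear group is not amenable. In a well-known
example of Stein, concerning a scale factor between two covariance matrices,
the best fully invariant test is dominated by a test that is invariant only
under the triangular group \cite[Example~6.5]{Eaton}. The same obstacle arises
for e-values \cite{PLHG}, and Lindon \cite{Lindon} recently used the triangular
group to show that a fully invariant e-value in the multivariate linear model
need not be growth-rate optimal. That result compares worst-case values of a
single criterion. Domination in MANOVA requires much more, namely an
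inequality between two power functions at all alternatives, of every rank,
size, and orientation. We know of no earlier example of a MANOVA test that is
admissible among invariant tests but inadmissible.

Our starting point is the work of Siriteanu, Kuriki, Richards, and Takemura
\cite{SKRT}. They represented one scalar Schur complement in a noncentral
Wishart matrix as a chi-square variable with random degrees of freedom, and
found the weights for rank-1 noncentrality. A conditional representation of
this kind holds simultaneously for all the successive Schur complements in
$\uW$. Its normalizing constants give the likelihood ratio for the triangular
group, and we use it to show that invariance has a cost when the rank exceeds
one.

\subsection{Contributions and Organization of the Paper}

Let $p\ge3$, $r\ge2$, $n\ge p$, and $\alpha>rp/N$. The last condition holds at
any fixed level once the sample is large enough. Let $\ud$ be any vector of
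noncentrality eigenvalues with at least two positive entries. We prove that
$\phi_{\delta\ud}$ is inadmissible for all sufficiently large $\delta$: there
is a test of exact size $\alpha$ whose power is strictly greater at every
$(\uM,\uSi)$ with $\uM\ne\mzero$. Theorem~\ref{thm:main} gives this result
under a weaker condition on $\alpha$, and for an open set of alternatives
around these multiples of $\ud$. In contrast, if $\ud$ has only one positive
entry, then a theorem of Schwartz implies that $\phi_{\delta\ud}$ is admissible
for all $\delta>0$ and all $\alpha$.

The proof has three parts. If the test were admissible, its critical surface
would be nearly a level surface of a mixture of triangular likelihood ratios.
After magnification near a point of low rank, this forces the mixing measure
onto a single orbit in a MANOVA problem of smaller dimension. The distribution
of the last Schur complement shows that no measure on that orbit can work.

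Section~\ref{sec:lr} derives the likelihood ratio and the properties of it
that we need. Section~\ref{sec:mix} relates admissibility to mixtures of
likelihood ratios. Section~\ref{sec:main} treats rank one and then higher
ranks.

\subsection{Notation}

\begin{itemize}
\item Boldface letters denote vectors and matrices, a prime denotes
transposition, $\|\cdot\|$ is the Euclidean (Frobenius) norm, and
$\langle\cdot,\cdot\rangle$ is the inner product. For an $r\times p$ matrix
$\uX$, the vector $\ula(\uX)$ lists its $s$ squared singular values in
decreasing order.
\item For decreasing nonnegative vectors, $\mb{x}\prec_w\mb{y}$ means
$x_1+\dots+x_k\le y_1+\dots+y_k$ for all $k$. If, in addition, the totals are
equal, we write $\mb{x}\prec\mb{y}$.
\item Inside an expectation, $\uH$ and $\uO$ are uniformly distributed
orthogonal matrices of orders $r$ and $p$, $\uD$ is a $p\times p$ diagonal
matrix of independent fair signs, and $\uv$ is uniform on the unit sphere in
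$\mathbb{R}^p$. They are independent of each other and of everything else. The
subscript in $\Pr_0$ and $\E_0$ refers to the null hypothesis.
\item $C_\kappa$ is the zonal polynomial, $(a)_\kappa$ is the generalized
rising factorial, and $\hF$ is the confluent hypergeometric function of scalar
or matrix argument \cite[Ch.~7]{Muirhead}.
\item $C$ is a finite constant that may change from line to line. Tests may be
randomized.
\end{itemize}

\section{Successive Schur complements and the likelihood ratio}
\label{sec:lr}

In this section, $p,r\ge1$ and $n\ge p$ are arbitrary.

\subsection{The likelihood ratio for the triangular group}

Let $\uW=\uL\uL'$ and $\uSi=\uT\uT'$ be the Cholesky factorizations, with
$\uL=(l_{ki})$ and $\uT$ lower triangular. The $l_{ii}^2$ are the successive
Schur complements in $\uW$. Up to the order of the variables, $l_{pp}^2$ is the
one studied in \cite{SKRT}. Define
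\[
\uU=\uY(\uL')^{-1}=(\uu_1\ \cdots\ \uu_p),\qquad
\uTh=\uM(\uT')^{-1}=(\uth_1\ \cdots\ \uth_p).
\]
Then $\ub=\ula(\uU)$ and $\uom=\ula(\uTh)$. The matrix $\uU$ is invariant
under the lower triangular group with positive diagonal. Its distribution
therefore depends only on $\uTh$, and we may take $\uSi=\uI_p$, so that
$\uOm=\uTh'\uTh$.

The following null distributions are standard \cite[Ch.~3]{Muirhead}. The
matrices $\uU$ and $\uL$ are independent. The density of $\uU$ is proportional
to $\det(\uI_p-\uU'\uU)^{(n-p-1)/2}$ on $\cU=\{\uU:b_1<1\}$. The entries of
$\uL$ are independent, with $l_{ii}^2\sim\chi^2_{N-i+1}$, and with $l_{ki}$
standard normal for $k>i$.

Since $\uY=\uU\uL'$, the likelihood ratio of the data is
$\exp\{\tr(\uU'\uTh\uL)-\|\uTh\|^2/2\}$. In expectations below, $\uL$ has its
null distribution. Averaging over $\uL$ and over the signs of the columns of
$\uU$ gives
\begin{equation}\label{eq:K}
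K(\uTh,\uU)=\E\,e^{\tr(\uU'\uTh\uL\uD)}
=\prod_{i=1}^p g_{N-i+1}\big((\uth_i'\uu_i)^2\big)
\exp\Big\{\frac12\sum_{k>i}(\uth_k'\uu_i)^2\Big\},
\end{equation}
where
\[
g_m(x)=\E\cosh\sqrt{x\chi^2_m}
=\sum_{k=0}^\infty\frac{(m/2)_k}{(1/2)_k}\frac{(x/2)^k}{k!}.
\]
Calculations of this type go back to \cite{GKS} and \cite{Sch67a}.

\begin{remark}
Given $\uU$ up to the signs of its columns, the $l_{ii}^2$ remain independent
under the alternative. Each is a mixture of the distributions
$\chi^2_{N-i+1+2k}$, $k\ge0$, with weights proportional to the terms of the
series $g_{N-i+1}((\uth_i'\uu_i)^2)$. This is the conditional counterpart of
the mixture representation in \cite{SKRT}.
\end{remark}

For all $r\times p$ matrices $\uTh$ and $\uU$, define the further averages
\[
\Lambda(\uTh,\uU)=\E K(\uH\uTh,\uU),\qquad
\Lb(\uTh,\uU)=\E K(\uH\uTh,\uU\uO).
\]
A test $\phi(\uU)$ that is unchanged by the maps $\uU\mapsto\uH\uU\uD$ has power
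\begin{equation}\label{eq:power}
e^{-\|\uTh\|^2/2}\,\E_0[\phi(\uU)\Lambda(\uTh,\uU)].
\end{equation}
The likelihood ratio of $\ub$ is $e^{-\|\uTh\|^2/2}\Lb$, and by \cite{James},
\begin{equation}\label{eq:zonal}
\Lb(\uTh,\uU)=\sum_{\kappa}\frac{(N/2)_\kappa}{(r/2)_\kappa}\,
\frac{C_\kappa(\uTh'\uTh/2)\,C_\kappa(\uU'\uU)}{|\kappa|!\,C_\kappa(\uI_p)},
\end{equation}
where $\kappa$ runs over the partitions with at most $s$ parts. Thus, $\Lb$ is
symmetric in its arguments and depends only on their singular values. We also
write it as $\Lb(\uom,\uU)$. The test $\phi_{\uom_0}$ rejects when
$\Lb(\uom_0,\uU)$ exceeds a critical value $k_\alpha(\uom_0)$.

\subsection{Growth of the likelihood ratio}

Comparing coefficients in the series for $g_m$ and its derivative shows that
\begin{equation}\label{eq:g}
\frac12\le\frac{\rm d}{{\rm d}x}\log g_m(x)\le\frac m2,\qquad
\lim_{x\to\infty}\frac{\rm d}{{\rm d}x}\log g_m(x)=\frac12 .
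\end{equation}
Also, $g_m(x)=e^{x/2}\,\E|\xi+\sqrt x|^{m-1}/\E|\xi|^{m-1}$ with $\xi$ standard
normal. Hence, with $Q=Q(\uTh,\uU)=\sum_{k\ge i}(\uth_k'\uu_i)^2$,
\begin{equation}\label{eq:Kbound}
\frac Q2\le\log K\le\min\Big\{\frac{NQ}2,\ \frac Q2+C\log(2+Q)\Big\},
\qquad Q\le\|\uTh'\uU\|^2\le\langle\uom,\ub\rangle .
\end{equation}
The value $\langle\uom,\ub\rangle$ is attained by $Q(\uH\uTh,\uU\uO)$: choose
$\uH$ to align the left singular vectors, and then choose $\uO$ to make
$\uTh'\uH'\uU\uO$ lower triangular. Within distance
$1/(1+\langle\uom,\ub\rangle)$ of this pair, $Q$ decreases by at most a
constant. Integrating over that neighborhood gives the lower bound in
\begin{equation}\label{eq:Lbound}
\big|\log\Lb(\uTh,\uU)-\tfrac12\langle\uom,\ub\rangle\big|
\le C\log(2+\langle\uom,\ub\rangle),
\end{equation}
and \eqref{eq:Kbound} gives the upper bound.

We need finer information in two directions. Let $\uJ$ and $\uE$ be
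$r\times p$ matrices with $\ula(\uJ)=(1,\dots,1)$ and
$\ula(\uE)=(1,0,\dots,0)$. Put $m=\max(p,r)$, so that $N>m$.

\begin{proposition}\label{prop:dir}
Let $\uTh\ne\mzero$ have rank $\ell$.
\begin{enumerate}
\item[(i)] We have $\Lb(\uTh,\uJ)=e^{\|\uTh\|^2/2}h(\uom)$, where $h(\uom)>1$
and $x^{-(N-m)\ell/2}h(x\uom)$ has a finite positive limit as $x\to\infty$.
\item[(ii)] We have $\log\Lb(\uTh,\uJ)\le\frac{N}{2m}\|\uTh\|^2$. The two sides
differ by $O(\|\uTh\|^4)$ as $\uTh\to\mzero$.
\item[(iii)] If $\uom\prec\tilde\uom$ and $\uom\ne\tilde\uom$, then
$\Lb(\uom,\uE)<\Lb(\tilde\uom,\uE)$.
\item[(iv)] There is an $x_0>0$ such that
$\Lb(x_0\uom,\uE)>e^{x_0\omega_1/2}$ and
$\Lb(ax_0\uom,\uE)<\Lb(x_0\uom,\uE)^a$ for all $a>1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The ratio $C_\kappa(\uI_k)/(k/2)_\kappa$ does not depend on $k$. Pad $\uOm$
with zeros to order $m$. Then \eqref{eq:zonal} becomes
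\[
\Lb(\uTh,\uJ)=\hF\Big(\frac N2;\frac m2;\frac{\uOm}2\Big)
=\sum_{k=0}^\infty\frac{S_k}{2^kk!},\qquad
S_k=\sum_{|\kappa|=k}w_\kappa C_\kappa(\uOm),
\]
where $\kappa$ has at most $m$ parts and
$w_\kappa=(N/2)_\kappa/(m/2)_\kappa=C_\kappa(\uI_N)/C_\kappa(\uI_m)$. Since
$w_\kappa>1$ for $|\kappa|\ge1$ and
$\sum_{|\kappa|=k}C_\kappa(\uOm)=(\tr\uOm)^k$, we have $h>1$. By the moment
formula for the noncentral generalized variance
\cite[Theorem~10.3.7]{Muirhead} and Kummer's relation,
\[
h(x\uom)=\E|\det(\uZ+\sqrt x\,\uOm^{1/2})|^{N-m}\big/\,\E|\det\uZ|^{N-m},
\]
where $\uZ$ is an $m\times m$ standard Gaussian matrix. The determinant is a
polynomial of degree $\ell$ in $\sqrt x$, which gives the limit.

(ii) As $S_1=(N/m)\tr\uOm$, it suffices to prove that
$S_{k+1}\le(N/m)(\tr\uOm)S_k$. Let $\kappa^{(i)}$ be obtained from $\kappa$ by
increasing its $i$th part by one, whenever the result is a partition. The
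Pieri rule \cite[Ch.~VI]{Macdonald} states that
\[
(\tr\uOm)\,C_\kappa(\uOm)=\sum_i a_{\kappa,i}\,C_{\kappa^{(i)}}(\uOm),
\]
with coefficients $a_{\kappa,i}\ge0$ that do not depend on the order of $\uOm$.
Summing over $|\kappa|=k$ shows that the coefficients leading to any given
partition of $k+1$ add up to one. Therefore,
\begin{equation}\label{eq:Sk}
S_{k+1}=\sum_{|\kappa|=k}w_\kappa\,m\,C_\kappa(\uI_m)
\sum_{i\le m}\beta_i\,\rho_i\,\varphi_i ,
\end{equation}
where
\[
\beta_i=\frac{a_{\kappa,i}C_{\kappa^{(i)}}(\uI_m)}{mC_\kappa(\uI_m)},\quad
\rho_i=\frac{w_{\kappa^{(i)}}}{w_\kappa}
=\frac{N+2\kappa_i-i+1}{m+2\kappa_i-i+1},\quad
\varphi_i=\frac{C_{\kappa^{(i)}}(\uOm)}{C_{\kappa^{(i)}}(\uI_m)}.
\]
Applying the Pieri rule at $\uI_m$, $\uI_N$, and $\uOm$ gives, respectively,
\[
\sum_{i\le m}\beta_i=1,\qquad \sum_{i\le m}\beta_i\rho_i\le\frac Nm,\qquad
\sum_{i\le m}\beta_i\varphi_i=\frac{(\tr\uOm)C_\kappa(\uOm)}{mC_\kappa(\uI_m)}.
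\]
The numbers $\rho_i$ increase with $i$. The numbers $\varphi_i$ do not
increase, because $C_\kappa(\uOm)/C_\kappa(\uI_m)$ is monotone in $\kappa$ with
respect to $\prec$ \cite{MN}. (For positive definite $\uOm$, the spherical
integral for this ratio is a convex symmetric function of the variables
$\kappa_i-i/2$ \cite[Ch.~XIV]{FK}. The singular case follows by continuity.)
Chebyshev's sum inequality bounds the inner sum in \eqref{eq:Sk} by
$(\sum\beta_i\rho_i)(\sum\beta_i\varphi_i)$, and the claim follows.

(iii) By \eqref{eq:zonal},
\begin{equation}\label{eq:rank1}
\Lb(\uTh,\uE)=\E\,\hF(N/2;r/2;\uv'\uOm\uv/2).
\end{equation}
This is a symmetric and strictly convex function of the eigenvalues of $\uOm$,
so it is strictly Schur-convex.

(iv) Keeping only the largest eigenvalue in \eqref{eq:rank1}, we obtain
\[
\Lb(x\uom,\uE)\ge\sum_{k=0}^\infty\frac{(N/2)_k(1/2)_k}{(r/2)_k(p/2)_k}
\frac{(x\omega_1/2)^k}{k!}.
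\]
The first fraction has order $k^{(n-p+1)/2}$ and tends to infinity. Hence,
$x^{-1}\log\Lb(x\uom,\uE)$ exceeds $\omega_1/2$ at some point $x_1$. By
\eqref{eq:Lbound}, it tends to $\omega_1/2$ as $x\to\infty$. Take $x_0$ to be
its largest maximizer on $[x_1,\infty)$.
\end{proof}

\subsection{An obstruction from the last Schur complement}

The function $\Lb$ is obtained from $K$ by averaging over the orientation of
the data. It cannot be obtained by averaging, with any weights, over the
orientation of the parameter.

\begin{proposition}\label{prop:rigid}
Let $p\ge2$ and $\ud\ne\mzero$. There is no probability measure $\pi$ on
$\{\uTh:\ula(\uTh)=\ud\}$ such that
$\int K(\uTh,\uU)\,\pi({\rm d}\uTh)=\Lb(\ud,\uU)$ for all $\uU$ in a nonempty
open set.
\end{proposition}

\begin{proof}
Suppose that $\pi$ exists. Both sides are entire moment-generating functions,
so they agree everywhere. Let $\uTh\sim\pi$ be independent of $\uL$, and fix
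$\uTh_0$ with $\ula(\uTh_0)=\ud$. Then $\uTh\uL\uD$ has the same distribution
as $\uH\uTh_0\uG$, where $\uG=\uL\uO$. With
$\uOm=\uTh'\uTh=(\omega_{ik})$ and $\uOm_0=\uTh_0'\uTh_0$, it follows that
\begin{equation}\label{eq:Z}
\uZ:=\uD\uL'\uOm\uL\uD\ \overset{d}{=}\ \uG'\uOm_0\uG .
\end{equation}
Here $\tr\uZ=\tr(\uOm\uW)$, where $\uW=\uL\uL'\sim\cW_p(N,\uI_p)$. Also,
$z_{pp}=\omega_{pp}l_{pp}^2$, where the Schur complement $l_{pp}^2$ is
$\chi^2_\nu$ with $\nu=N-p+1$.

By \eqref{eq:Z}, the distribution of $\uZ$ is orthogonally invariant. Thus, for
small $x$,
\[
\E\big[z_{pp}\,e^{x\tr\uZ/2}\big]
=\frac1p\,\E\big[(\tr\uZ)\,e^{x\tr\uZ/2}\big].
\]
Given $\uOm$, the exponential factor changes the covariance of $\uW$ to
$(\uI_p-x\uOm)^{-1}$, and its normalizing constant depends only on $\ud$ and
$x$. Under the new covariance, the Schur complement has mean
$\nu/(1-x\omega_{pp})$. Therefore,
\[
\E\,\frac{\omega_{pp}}{1-x\omega_{pp}}
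=\frac N{p\nu}\sum_i\frac{d_i}{1-xd_i}.
\]
This determines the moments of $\omega_{pp}$. On $(0,\infty)$, its distribution
consists of a mass $N/(p\nu)$ at each of the $\ell$ positive entries of $\ud$,
counted with multiplicity.

Next, $\uG$ has density proportional to $|\det\uG|^{N-p}e^{-\|\uG\|^2/2}$. Its
last column is spherically symmetric, with squared length $\chi^2_N$. The
$(p,p)$ entry of \eqref{eq:Z} thus reads
\begin{equation}\label{eq:pp}
\omega_{pp}\,\chi^2_\nu\ \overset{d}{=}\ (\uv'\uOm_0\uv)\,\chi^2_N ,
\end{equation}
with independent factors on each side. The right side has no atom at zero, so
$\ell N/(p\nu)=1$. Because $N>p$ and $N>\nu$, this gives $\ell<\nu$ and
$\ell<p$. As $\eps\to0$, the left side of \eqref{eq:pp} is below $\eps$ with
probability $O(\eps^{\nu/2})$. The right side is below $\eps$ with probability
at least a positive multiple of $\eps^{\ell/2}$. This is a contradiction.
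\end{proof}

\section{Relationship between admissibility and mixtures of likelihood ratios}
\label{sec:mix}

Call $\phi_{\uom_0}$ \emph{strictly dominated} if some test based on $\uU$ has
null rejection probability $\alpha$ and has strictly greater power at every
$\uTh\ne\mzero$. The next result is a separation argument in the tradition of
\cite{Birnbaum} and \cite{Stein55}. This form of it needs no compactness of the
parameter space.

\begin{proposition}\label{prop:sep}
Let $\cA$ and $\cR$ be nonempty compact subsets of $\cU$. Suppose that
$\Lb(\uom_0,\cdot)<k_\alpha(\uom_0)$ on $\cA$, and that
$\Lb(\uom_0,\cdot)>k_\alpha(\uom_0)$ and $\uu_1\ne\mzero$ on $\cR$. If
$\phi_{\uom_0}$ is not strictly dominated, then there is a finitely supported
probability measure $\mu$ on $\{\uTh\ne\mzero\}$ such that
\[
\max_{\uU\in\cA}\int\Lambda(\uTh,\uU)\dd\mu
<\min_{\uU\in\cR}\int\Lambda(\uTh,\uU)\dd\mu .
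\]
\end{proposition}

\begin{proof}
Suppose that no such $\mu$ exists. The functions
$(\uA,\uR)\mapsto\int\{\Lambda(\uTh,\uR)-\Lambda(\uTh,\uA)\}\dd\mu$ form a
convex set of continuous functions on $\cA\times\cR$ that misses the open cone
of strictly positive functions. The Hahn--Banach and Riesz theorems give random
matrices $\uA\in\cA$ and $\uR\in\cR$ with
\[
\E\Lambda(\uTh,\uR)\le\E\Lambda(\uTh,\uA)\quad\text{for all }\uTh\ne\mzero.
\]

We now smooth these two distributions. Let $\uV$ be independent and uniform on
the unit ball in $\mathbb{R}^{r\times p}$, and put
\[
\tilde\uA=\uA+\eps\uV,\qquad\tilde\uR=(1-\eps)\uR+\eps^2\uV .
\]
For small $\eps$, these matrices stay in compact subsets of $\cU$ on which
$\phi_{\uom_0}$ equals $0$ and $1$, respectively. The function
$\Lambda(\uTh,\cdot)$ is the moment-generating function of the nonzero random
matrix $\uH\uTh\uL\uD$. Hence, it is convex, and
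$\E\Lambda(\uTh,\tilde\uA)>\E\Lambda(\uTh,\uA)$. Moreover, \eqref{eq:Kbound}
and Jensen's inequality give
\[
\Lambda(\uTh,\eps\uV)\le e^{N\eps^2\|\uTh\|^2/2},\qquad
\Lambda(\uTh,\uU)\ge e^{\|\uu_1\|^2\|\uTh\|^2/(2r)} .
\]
So, for a small $\eps$ that does not depend on $\uTh$, we have
$\Lambda(\uTh,\eps\uV)\le\Lambda(\uTh,\uR)$. Convexity then yields
$\Lambda(\uTh,\tilde\uR)\le\Lambda(\uTh,\uR)$. Altogether,
\[
\E\Lambda(\uTh,\tilde\uR)<\E\Lambda(\uTh,\tilde\uA)
\quad\text{for all }\uTh\ne\mzero.
\]

The matrices $\uH\tilde\uA\uD$ and $\uH\tilde\uR\uD$ have bounded densities
$p_A$ and $p_R$ with respect to the null distribution of $\uU$. For small
$\eta>0$, the function $\phi_{\uom_0}+\eta(p_A-p_R)$ takes values in $[0,1]$
and has null expectation $\alpha$. By \eqref{eq:power}, it strictly dominates
$\phi_{\uom_0}$, contrary to the assumption.
\end{proof}

\section{Admissibility of the most powerful invariant test}
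\label{sec:main}

\subsection{Case with noncentrality of rank one}

Schwartz \cite{Sch67b} proved that an invariant test is admissible if its
acceptance region, as a set of ordered vectors $\ub$, is closed, convex, and
closed downward under $\prec_w$; see also \cite{AT} and
\cite[Sec.~8.10.1]{Anderson}. For $\uom_0=(\delta,0,\dots,0)$, the symmetry of
$\Lb$ and \eqref{eq:rank1} give
\[
\Lb(\uom_0,\uU)=\E\,\hF\Big(\frac N2;\frac r2;
\frac\delta2\sum_{i=1}^s b_iv_i^2\Big).
\]
This function of $\ub$ is symmetric, convex, and increasing. Hence,
$\phi_{\uom_0}$ is admissible for all $\delta>0$ and all $\alpha$.

\subsection{Case with noncentrality of rank at least two}

\begin{theorem}\label{thm:main}
Let $p\ge3$, $r\ge2$, $n\ge p$, and $0<\alpha<1$. Let
$d_1\ge\dots\ge d_s\ge0$ have exactly $\ell\ge2$ positive entries. Put
$j=\min(\ell-1,p-2)$, and assume that
\begin{equation}\label{eq:level}
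\Pr\nolimits_0\big(\langle\ud,\ub\rangle\ge d_1+\dots+d_j\big)<\alpha .
\end{equation}
Then there is a $\delta_0<\infty$ with the following property. Whenever
$\delta\ge\delta_0$ and $\|\uom_0/\delta-\ud\|\le1/\delta_0$, there is a test
that has rejection probability $\alpha$ at every $(\mzero,\uSi)$ and has
strictly greater power than $\phi_{\uom_0}$ at every $(\uM,\uSi)$ with
$\uM\ne\mzero$. In particular, $\phi_{\uom_0}$ is inadmissible, although it is
admissible among invariant tests.
\end{theorem}

Condition \eqref{eq:level} holds for every such $\ud$ if
$\Pr_0(b_1+\dots+b_s\ge1)<\alpha$, that is, if the critical value of Pillai's
trace is less than one. Since $\E_0(b_1+\dots+b_s)=rp/N$, Markov's inequality
shows that $\alpha>rp/N$ is sufficient.

\begin{proof}
Suppose that the assertion fails. Then there is a sequence $\delta\to\infty$,
with $\uom_0/\delta\to\ud$, along which $\phi_{\uom_0}$ is not strictly
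dominated. All limits in $\delta$ are taken along this sequence or a
subsequence.

Put $D_k=d_1+\dots+d_k$, and rescale $\ud$ and $\delta$ so that $D_j=1$. We
partition $r\times p$ matrices after the $j$th row and the $j$th column, and
write
\[
\uU(z,\uV)=\begin{pmatrix}\sqrt z\,\uI_j&\mzero\\ \mzero&\uV\end{pmatrix}.
\]
The lower right block belongs to a smaller MANOVA problem, whose quantities
carry an asterisk:
\[
r_*=r-j\ge1,\quad p_*=p-j\ge2,\quad N_*=N-j,\quad
\ud_*=(d_{j+1},\dots,d_s)\ne\mzero .
\]
Its error degrees of freedom are still $n$, so Section~\ref{sec:lr} applies to
it. We set
\[
f(\uV)=\Lb_*(\ud_*,\uV),\qquad D_*=D_s-1,\qquad
\sigma=\frac{N_*}{\max(p_*,r_*)}>1 .
\]

\medskip
\noindent\emph{Step 1: The critical surface.}
By \eqref{eq:Lbound},
$(2/\delta)\log\Lb(\uom_0,\uU)\to\langle\ud,\ub\rangle$ uniformly on bounded
sets. Consequently, $(2/\delta)\log k_\alpha(\uom_0)\to c$, where $c$ is the
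upper $\alpha$ point of $\langle\ud,\ub\rangle$ under the null hypothesis. By
\eqref{eq:level}, $0<c<1$. Define $z_\delta$ by
$\Lb(\uom_0,\uU(z_\delta,\mzero))=k_\alpha(\uom_0)$. Then $z_\delta\to c$. We
claim that, locally uniformly in $y$ and $\uV$,
\begin{equation}\label{eq:zoom}
\frac{\Lb\big(\uom_0,\uU(z_\delta-y/\delta,\uV/\sqrt\delta)\big)}
{k_\alpha(\uom_0)}\longrightarrow e^{-y/2}f(\uV).
\end{equation}

To see this, let $\uXi=(\xi_{ki})$ be uniform on the matrices with
$\ula(\uXi)=\uom_0/\delta$. By the symmetry of $\Lb$, we have
$\Lb(\uom_0,\uU)=\E K(\uU,\sqrt\delta\,\uXi)$. By \eqref{eq:K},
\[
K\big(\uU(z,\uV/\sqrt\delta),\sqrt\delta\,\uXi\big)
=w(z)\,e^{\|\uV'\uXi_{21}\|^2/2}\,K_*(\uV,\uXi_{22}),
\]
where
\[
w(z)=\prod_{i\le j}g_{N-i+1}(\delta z\xi_{ii}^2)
\exp\Big\{\frac{\delta z}2\sum_{i<k\le j}\xi_{ki}^2\Big\}.
\]
Let $\tilde q=\sum_{i\le k\le j}\xi_{ki}^2$. By \eqref{eq:g}, uniformly in
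$\uXi$ and in $z$ near $c$,
\[
\log w(z)=\delta z\tilde q/2+o(\delta),\qquad
\frac{\rm d}{{\rm d}z}\log w(z)=\delta\tilde q/2+o(\delta).
\]
Weight the distribution of $\uXi$ by $w(z_\delta)$. By Laplace's principle,
$\tilde q$ then tends in probability to its limiting maximum $D_j=1$. The first
$j$ rows of $\uXi$ have total squared norm at most $1+o(1)$, and so do the
first $j$ columns. Therefore, $\uXi_{12}\to\mzero$, $\uXi_{21}\to\mzero$, and
$\ula(\uXi_{22})\to\ud_*$ in probability. The weight involves only $\uXi_{11}$,
so the distribution of $\uXi_{22}$ remains orthogonally invariant on both
sides. Finally, $w(z_\delta-y/\delta)/w(z_\delta)\to e^{-y/2}$ in probability.
Bounded convergence gives \eqref{eq:zoom}.

Now define
\[
\uU^\pm(\uV)=\uU\Big(z_\delta-\frac{2\log f(\uV)\mp\eps_\delta}{\delta},\
\frac{\uV}{\sqrt\delta}\Big),\qquad \uU_0=\uU^-(\mzero).
\]
If $\eps_\delta\to0$ slowly enough, then for large $\delta$ the sets
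\begin{align*}
\cR_\delta&=\{\uU^+(\uV):\|\uV\|\le1/\eps_\delta\},\\
\cA_\delta&=\{\uU^-(\uV):\|\uV\|\le1/\eps_\delta\}
\cup\{\uU:\langle\ud,\ub\rangle\le c-\eps_\delta,\ b_1\le c\}
\end{align*}
satisfy the assumptions of Proposition~\ref{prop:sep}.

\medskip
\noindent\emph{Step 2: The mixing measures.}
Average the measure from Proposition~\ref{prop:sep} over the maps
$\uTh\mapsto\uH\uTh$. We obtain a compactly supported measure $\mu_\delta$ on
$\{\uTh\ne\mzero\}$, invariant under these maps, and a number
$\vartheta_\delta\ge0$, such that
$F_\delta(\uU)=\int\{K(\uTh,\uU)-1\}\dd\mu_\delta$ satisfies
\begin{equation}\label{eq:sep}
F_\delta\le\vartheta_\delta\ \text{ on }\cA_\delta,\qquad
F_\delta\ge\vartheta_\delta\ \text{ on }\cR_\delta .
\end{equation}
We describe $\uTh$ by the coordinates
\[
\tau=\|\uTh\|^2,\qquad t=\tau/\delta,\qquad \uX=(x_{ik})=\uTh/\|\uTh\|.
\]
Multiply $\mu_\delta$ and $\vartheta_\delta$ by a common constant so that
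\[
\pi_\delta({\rm d}\uTh)=\min(\tau,\delta)\,K(\uTh,\uU_0)\,
\mu_\delta({\rm d}\uTh)
\]
is a probability measure. By \eqref{eq:Kbound},
$1-1/K(\uTh,\uU_0)\le\min(1,N\tau/2)$, and hence $F_\delta(\uU_0)\le N$.

The product formula \eqref{eq:K} factorizes as
\begin{equation}\label{eq:factor}
K(\uTh,\uU(z,\uV))=K(\uTh,\uU(z,\mzero))\,K_*(\uTh_{22},\uV).
\end{equation}
Define $q$ and $\gamma$ by
\[
q=q(\uX)=\sum_{i\le j}\sum_{k\ge i}x_{ik}^2,\qquad
\frac{\partial}{\partial z}\log K(\uTh,\uU(z,\mzero))
=\frac\tau2\,\gamma(z,\tau,\uX).
\]
By \eqref{eq:g}, $q\le\gamma\le Nq$. For $z>0$, the function $\gamma$ extends
jointly continuously to $\tau\in[0,\infty]$, with $\gamma=q$ at $\tau=\infty$.
From now on, $\gamma$ without arguments means $\gamma(c,\tau,\uX)$.

Next, we restrict the directions $\uX$ that can occur with large $\tau$. Let
\[
\Delta(\uX)=\max_{j\le k\le s}
\frac{\lambda_1(\uX)+\dots+\lambda_k(\uX)}{D_k}-q(\uX).
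\]
Ky Fan's maximum principle, applied to $\uX\uX'$, gives
\[
q+\sum_{i\le k}\lambda_i(\uX_{22})\le\sum_{i\le j+k}\lambda_i(\uX),
\qquad 0\le k\le s-j.
\]
It follows that $\Delta\ge0$ and that
\begin{equation}\label{eq:good}
\Delta(\uX)=0\quad\Longrightarrow\quad
\ula(\uX_{22})\prec_w q\,\ud_*\ \text{ and }\ q\ge1/D_s .
\end{equation}

Fix $\eps\in(0,1]$ and put $\eta=c\eps/6$. For $j\le k\le s$, let $\uA_k$ have
$k$ squared singular values equal to $(c-\eta)/D_k$ and the others zero. For
large $\delta$, all rotations of $\uA_k$ lie in $\cA_\delta$, so
$\int\{\Lb(\uTh,\uA_k)-1\}\dd\mu_\delta\le\vartheta_\delta$. If
$\Delta(\uX)\ge\eps$ and $\delta$ is large, then \eqref{eq:Kbound} and
\eqref{eq:Lbound} give
\begin{align*}
\max_k\,\log\frac{\Lb(\uTh,\uA_k)}{K(\uTh,\uU_0)}
&\ge\frac\tau2\{(c-\eta)(q+\eps)-(c+\eta)q\}-C\log(2+\tau)\\
&\ge\frac{c\eps\tau}4-C\log(2+\tau).
\end{align*}
Since $\Lb\ge1$, there is thus a $\tau_0=\tau_0(\eps)$ such that, for large
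$\delta$,
\begin{equation}\label{eq:bad}
\int_{\{\Delta\ge\eps,\ \tau\ge\tau_0\}}e^{c\eps\tau/8}K(\uTh,\uU_0)
\dd\mu_\delta\le s\,\vartheta_\delta .
\end{equation}

\medskip
\noindent\emph{Step 3: A limiting equation.}
Consider the open, orthogonally invariant set
\[
\cV=\{\uV:\ 2\log f(\uV)>\langle\ud_*,\ula(\uV)\rangle\}.
\]
By Proposition~\ref{prop:dir}(i), it contains $\sqrt x\,\uJ_*$ for every $x>0$.
Fix $\uV\in\cV$, and let $R^\pm=K(\uTh,\uU^\pm(\uV))/K(\uTh,\uU_0)$. Then
\begin{equation}\label{eq:diff}
\delta\{F_\delta(\uU^\pm(\uV))-F_\delta(\uU_0)\}
=\int\frac{R^\pm-1}{\min(t,1)}\dd\pi_\delta .
\end{equation}
By \eqref{eq:factor}, with a term $o(1)$ that is uniform in $\uTh$,
\begin{equation}\label{eq:logR}
\log R^\pm=-t\{\gamma\log f(\uV)+o(1)\}+\log K_*(\sqrt t\,\uX_{22},\uV).
\end{equation}
Together with \eqref{eq:Kbound}, this gives $|\log R^\pm|\le Ct$ and
\[
\log R^\pm\le\frac t2\big\{\langle\ula(\uX_{22}),\ula(\uV)\rangle
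-2q\log f(\uV)+o(1)\big\}+C\log(2+t).
\]
By \eqref{eq:good} and the definition of $\cV$, the limit of the expression in
braces is negative on the compact set $\{\Delta=0\}$. By continuity, there are
$\eps,\zeta>0$ such that, for large $\delta$,
\begin{equation}\label{eq:decay}
R^\pm\le Ce^{-\zeta t}\quad\text{on }\{\Delta\le\eps\}.
\end{equation}

Thus, the integrand in \eqref{eq:diff} is uniformly bounded outside the set
$\{\Delta>\eps,\,t>1\}$. On that set, \eqref{eq:bad} and the bound
$R^\pm\le e^{Ct}$ give
\begin{equation}\label{eq:rest}
\int_{\{\Delta>\eps,\ t>1\}}(R^\pm+1)\dd\pi_\delta
\le C\delta e^{-c\eps\delta/8}\,\vartheta_\delta .
\end{equation}
Hence,
$\vartheta_\delta\le F_\delta(\uU^+(\uV))\le N+C/\delta+o(\vartheta_\delta)$.
So $\vartheta_\delta$ is bounded, and the right side of \eqref{eq:rest} tends
to zero.

Regard $\pi_\delta$ as a distribution of $(\tau,t,\uX)$ on the compact space
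$[0,\infty]^2\times\{\|\uX\|=1\}$. Pass to a subsequence that converges weakly
to a probability measure $\pi$. Because $t=\tau/\delta$, we have $t=0$ almost
everywhere on $\{\tau<\infty\}$. For every $\eps\in(0,1]$ and
$T\ge\tau_0(\eps)$, \eqref{eq:bad} bounds the $\pi$-measure of the open set
$\{\Delta>\eps,\,\tau>T\}$ by $C\sup_{\tau\ge T}\tau e^{-c\eps\tau/8}$.
Therefore, $\Delta=0$ almost everywhere on $\{\tau=\infty\}$.

For $0<t<\infty$, define
\[
G(\uV)=\frac{f(\uV)^{-t\gamma}K_*(\sqrt t\,\uX_{22},\uV)-1}{\min(t,1)}.
\]
Extend $G$ by continuity to $t=0$, and set $G=-1$ at $t=\infty$. Let $T>1$
satisfy $\pi(t=T)=0$. On $\{t\le T\}$, the function $G(\uV)$ is continuous, and
by \eqref{eq:logR} it is the uniform limit of the integrand in
\eqref{eq:diff}. On $\{t>T\}$, replacing the integrand by $-1$ changes the
integral by at most $Ce^{-\zeta T}+o(1)$, by \eqref{eq:decay} and
\eqref{eq:rest}. The same bound holds for $G$ under $\pi$, since $\Delta=0$
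there. Letting $T\to\infty$, we see that both expressions in \eqref{eq:diff}
tend to $\int G(\uV)\dd\pi$.

By \eqref{eq:sep}, the nonnegative number
$\delta\{\vartheta_\delta-F_\delta(\uU_0)\}$ lies between these two
expressions, and it does not depend on $\uV$. So it has a finite limit
$\Gamma\ge0$, and
\begin{equation}\label{eq:limit}
\int G(\uV)\dd\pi=\Gamma\qquad\text{for all }\uV\in\cV .
\end{equation}
The bounds above are uniform over the rotations of $\uV$. Averaging over these
rotations shows that \eqref{eq:limit} also holds for the function $\bar G$
obtained from $G$ by replacing $K_*$ with $\Lb_*$.

\medskip
\noindent\emph{Step 4: The contribution of bounded alternatives.}
We show that
\begin{equation}\label{eq:bounded}
\sigma\int_{\{\tau<\infty\}}\|\uX_{22}\|^2\dd\pi
\le D_*\int_{\{\tau<\infty\}}\gamma\dd\pi .
\end{equation}
Fix $0<x<1/D_*$ and a small $\eta>0$. For large $\delta$, the set $\cA_\delta$
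contains $\uU(c-\eta,\sqrt{x\eta}\,\uV)$ for every rotation $\uV$ of $\uJ_*$.
Average \eqref{eq:sep} over these rotations, and use
$\vartheta_\delta-F_\delta(\uU_0)\to0$. This gives
\[
\int\frac{R-1}{\min(\tau,\delta)}\dd\pi_\delta\le o(1),\qquad
R=\frac{K(\uTh,\uU(c-\eta,\mzero))}{K(\uTh,\uU_0)}\,
\Lb_*(\sqrt{x\eta}\,\uTh_{22},\uJ_*).
\]
For $\delta\ge T$, the integrand is at least $-1/T$ on $\{\tau>T\}$ and at least
$\tau^{-1}\log R$ on $\{\tau\le T\}$. Let $\delta\to\infty$, and then let
$T\to\infty$ through values with $\pi(\tau=T)=0$. We obtain
\[
\int_{\{\tau<\infty\}}\Big\{\frac1\tau
\log\Lb_*(\sqrt{x\eta\tau}\,\uX_{22},\uJ_*)
-\frac12\int_{c-\eta}^c\gamma(z,\tau,\uX)\dd z\Big\}\dd\pi\le0 .
\]
Here the integrand is defined by continuity at $\tau=0$, and its absolute value
is at most $C\eta$. Divide by $\eta$ and let $\eta\to0$. By
Proposition~\ref{prop:dir}(ii), the quotient tends to
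$(x\sigma\|\uX_{22}\|^2-\gamma)/2$. Letting $x\uparrow1/D_*$ gives
\eqref{eq:bounded}.

\medskip
\noindent\emph{Step 5: Solution of the limiting equation.}
We use three choices of $\uV$.

First, take $\uV=\sqrt x\,\uJ_*$ with $x\to0$. By
Proposition~\ref{prop:dir}(ii), for $t<\infty$,
\begin{equation}\label{eq:slope}
x^{-1}\bar G(\sqrt x\,\uJ_*)\longrightarrow
\frac\sigma2\max(t,1)\big(\|\uX_{22}\|^2-\gamma D_*\big).
\end{equation}
At $t=\infty$, the limit is $-\infty$. To apply Fatou's lemma, we need a
uniform upper bound for the left side. This is clear at $t=0$ and at
$t=\infty$. For $0<t<\infty$, we have $\gamma=q\ge1/D_s$ and
$\|\uX_{22}\|^2\le qD_*$ almost everywhere, by \eqref{eq:good}. Also,
$\log f(\sqrt x\,\uJ_*)\ge\sigma xD_*/2-Cx^2$. By
Proposition~\ref{prop:dir}(ii) and \eqref{eq:Lbound}, the logarithm of
$f(\sqrt x\,\uJ_*)^{-tq}\,\Lb_*(\sqrt{tx}\,\uX_{22},\uJ_*)$ is therefore at most
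\[
\min\Big\{Ctx^2,\ -txq\Big(\frac{(\sigma-1)D_*}2-Cx\Big)+C\log(2+tx)\Big\}.
\]
For small $x$, the second term is negative once $tx$ exceeds a constant $T$.
For $tx\le T$, the first term gives $x^{-1}\bar G\le C\max(1,T)$.

Fatou's lemma and \eqref{eq:limit} now show that the integral of the limit in
\eqref{eq:slope} is at least $\limsup_{x\to0}\Gamma/x\ge0$. However, that limit
is nonpositive almost everywhere on $\{\tau=\infty\}$. By \eqref{eq:bounded},
its integral over $\{\tau<\infty\}$ is at most
$-\frac12(\sigma-1)D_*\int_{\{\tau<\infty\}}\gamma\dd\pi$. We conclude that
\[
\Gamma=0,\qquad\pi(t=\infty)=0,\qquad\int_{\{\tau<\infty\}}q\dd\pi=0,
\]
and that $\|\uX_{22}\|^2=qD_*$ almost everywhere on $\{\tau=\infty\}$.

These conclusions exclude bounded alternatives altogether. Indeed, $q$ is at
least the squared norm of the first row of $\uX$, so $\E q(\uH\uX)\ge1/r$. On
$\{\tau\le T\}$, we have $1\le K(\uTh,\uU_0)\le e^{NT/2}$. The invariance of
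$\mu_\delta$ then gives
\[
\int_{\{\tau\le T\}}q\dd\pi_\delta\ge r^{-1}e^{-NT/2}\,\pi_\delta(\tau\le T).
\]
Passing to the limit, we find that $\pi(\tau<\infty)=0$. Thus, with
$a=tq$ and $\uom_*=t\,\ula(\uX_{22})$, we have, almost everywhere,
\begin{equation}\label{eq:major}
\gamma=q,\qquad 0\le a<\infty,\qquad \uom_*\prec a\,\ud_* .
\end{equation}

Second, take $\uV=\sqrt x\,\uJ_*$ with $x\to\infty$. By
Proposition~\ref{prop:dir}(i),
\[
\bar G(\sqrt x\,\uJ_*)=
\begin{cases}
\big\{h_*(x\uom_*)\,h_*(x\ud_*)^{-a}-1\big\}/\min(t,1),&t>0,\\[1mm]
q\big\{(\sigma-1)xD_*/2-\log h_*(x\ud_*)\big\},&t=0.
\end{cases}
\]
Since $h_*\ge1$ and $a\le t$, this is at least $-C\log x$ for large $x$,
uniformly. If $a>0$, then \eqref{eq:major} implies that $\uom_*$ has at least
as many positive entries as $\ud_*$. So $\bar G$ grows like a positive power of
$x$ when $0<a<1$, and it grows linearly when $a=0$. Fatou's lemma, applied to
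$\bar G/\log x$, contradicts \eqref{eq:limit} unless $a\ge1$ almost everywhere.

Third, take $\uV=\sqrt{x_0}\,\uE_*$, where $x_0$ is given by
Proposition~\ref{prop:dir}(iv) for $\ud_*$. This matrix belongs to $\cV$. By
\eqref{eq:major} and Proposition~\ref{prop:dir}(iii), (iv),
\[
\Lb_*(x_0\uom_*,\uE_*)\le\Lb_*(ax_0\ud_*,\uE_*)\le f(\uV)^a,
\]
with equality throughout only if $a=1$ and $\uom_*=\ud_*$. Hence,
$\bar G(\uV)\le0$. Its integral is zero, so $a=1$ and $\uom_*=\ud_*$ almost
everywhere.

Finally, $a=1$ gives $t=1/q\ge1$, and \eqref{eq:limit} reduces to
\[
\int K_*(\sqrt t\,\uX_{22},\uV)\dd\pi=\Lb_*(\ud_*,\uV),\qquad\uV\in\cV,
\]
where $\ula(\sqrt t\,\uX_{22})=\ud_*$ almost everywhere. Since $p_*\ge2$ and
$\ud_*\ne\mzero$, this contradicts Proposition~\ref{prop:rigid}.
\end{proof}

\begin{remark}
Only the alternative $\uom_0$ for which the invariant test is designed has to
be large. The improvement holds at all alternatives, including those near the
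null hypothesis and those with eigenvalues $\uom_0$. At the latter, the
dominating test exceeds the invariant power envelope. The domination also
persists if the model contains further rows with unknown nuisance means,
because both tests ignore those rows.
\end{remark}

\begin{remark}
The proof is not constructive, and it gives neither a value for $\delta_0$ nor
the size of the gain in power. For rank at least two, it leaves open the
admissibility of $\phi_{\uom_0}$ when $p=2$, when $\delta$ is small or
moderate, and when \eqref{eq:level} fails.
\end{remark}

\end{document}
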